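# The Minimum Sampling Requirement for Echoes of a Bandpass Pulse

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sum of $K$ echoes of a known pulse has $2K$ free parameters, and the theory of Lu and Do gives $2K$ as a lower bound on the number of linear samples that determine it. We ask for which pulses this bound is attained. Pulses, amplitudes and samples are real, and the delays range over the whole line. If the spectrum of the pulse is bounded away from zero near the origin, then $2K$ samples suffice. We prove that every bandpass pulse requires at least $\lfloor(8K+1)/3\rfloor$ samples, however small its spectral gap and however the sampling functions are chosen. If the spectrum lies in $a\le|\omega|\le b$ with $(b-a)/(b+a)<1/(4K(4K-1))$, then exactly $4K$ samples are required, and no pulse requires more. For a single echo, the general lower bound of three is attained. The obstruction is global: for delays in a bounded interval, $2K$ samples suffice for every pulse.**

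***Index Terms*—sampling, union of subspaces, finite rate of innovation, bandpass signals, Tchebycheff systems, $k$-regular maps.**

## I. Introduction

A guiding principle of sampling theory is that a signal should cost about as many samples as it has degrees of freedom. The standard illustration is a stream of $K$ Diracs, which is determined by $2K$ linear measurements [1]. In radar, sonar and ultrasound, each Dirac is replaced by a known pulse $\phi$, giving the overlapping echoes

$$x(t)=\sum_{j=1}^{K}c_j\,\phi(t-t_j). \tag{1}$$

Lu and Do [2] model these signals as a union of subspaces. Their minimum sampling requirement for this union is $2K$. They observe that sampling vectors $\psi_1,\dots,\psi_{2K}$ meet it exactly when the functions $t\mapsto\langle\phi(\cdot-t),\psi_n\rangle$ form a Tchebycheff system [3].

These functions cannot be chosen freely, since they contain only frequencies present in the pulse. We therefore ask how the true number of samples depends on $\phi$. Two examples show what is at stake. In both, $w$ is a positive Schwartz function whose spectrum lies in a small interval $(-\delta,\delta)$. Such a function is obtained by convolving a Gaussian with $|g|^2$, where $\widehat g$ is smooth, nonzero and supported in $(-\delta/2,\delta/2)$.

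*Example 1 (Lowpass pulses):* Suppose that $|\widehat\phi|$ is bounded below on $(-\delta,\delta)$. Then suitable sampling vectors produce the functions $w(t)t^n$, $0\le n<2K$. These form a Tchebycheff system on $\mathbb R$, so $2K$ samples suffice.

*Example 2 (Quadrature sampling):* Suppose instead that $|\widehat\phi|$ is bounded below near a carrier $\omega_0\neq0$. We can then produce $w(t)t^n\cos\omega_0t$ and $w(t)t^n\sin\omega_0t$, $0\le n<2K$. The resulting $4K$ real samples determine $x$.

The second scheme looks wasteful. It treats the carrier phase of each echo as an extra unknown, although that phase is determined by the delay. We show that for real echoes with unrestricted delays, part of this cost is always unavoidable. Every bandpass pulse requires at least $\lfloor(8K+1)/3\rfloor$ samples (Proposition 6). If the relative bandwidth is below a threshold of order $K^{-2}$, then all $4K$ are required (Proposition 7). In particular, removing an arbitrarily small neighborhood of zero from the spectrum of a sinc pulse increases the requirement by about a third or more.

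Related work on pulse streams [4]–[6] constructs schemes with two complex measurements per pulse, for delays in a known window. There the relevant lower bounds come from counting dimensions. Such bounds cannot distinguish Example 1 from Example 2.

Another related subject is the theory of *$k$-regular maps*, which send any $k$ distinct points to linearly independent vectors [7]. Boltyanskii, Ryshkov and Shashkin [8] proved that a continuous $2K$-regular map on $\mathbb R^n$ needs at least $(n+1)K$ coordinates, and characteristic classes give stronger bounds for $n\ge2$ [9], [10]. For the line, the bound is again $2K$. Our proof uses the count of three dimensions per pair of points that underlies [8] for surfaces. The new step is to obtain it from a curve that is forced to oscillate.

The oscillation comes from Logan's extension of the Sturm–Hurwitz theorem [11], [12]. That theorem immediately excludes bandpass Tchebycheff systems on $\mathbb R$, and so gives the bound $2K+1$. We know of no earlier result that gives more.

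Section II formulates the problem, and Section III gives a general condition for a sampling operator to fail. Sections IV and V treat bandpass and narrowband pulses. Section VI lists what remains open.

## II. Problem Formulation

### A. Framework: Linear Sampling of Echoes

Let $\phi\in L^2(\mathbb R)$ be real and nonzero, and let $\mathcal X_K$ be the set of signals (1) with $c_j,t_j\in\mathbb R$. Real vectors $\psi_1,\dots,\psi_N\in L^2(\mathbb R)$ define the sampling operator $Ax=(\langle x,\psi_n\rangle)_{n=1}^N$. A complex sample counts as two real ones.

*Definition 1 (Sampling requirement):* $N_K(\phi)$ is the least $N$ for which some such operator is invertible, that is, one-to-one on $\mathcal X_K$.

The operator determines a curve $F=(f_1,\dots,f_N):\mathbb R\to\mathbb R^N$ through

$$f_n(t)=\langle\phi(\cdot-t),\psi_n\rangle,\qquad \widehat f_n=\overline{\widehat\phi}\,\widehat\psi_n. \tag{2}$$

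The following restates the criterion of [2, Section IV].

*Proposition 1:* $A$ is invertible if and only if $F$ is $2K$-regular. In particular, $N_K(\phi)\ge2K$.

*Proof:* Distinct translates of $\phi$ are linearly independent, because a nonzero exponential sum cannot vanish on a set of positive measure. The differences of signals in $\mathcal X_K$ are the combinations of at most $2K$ translates. Finally, $A$ maps $\sum_j c_j\phi(\cdot-t_j)$ to $\sum_j c_jF(t_j)$. ∎

Standard arguments, given in the Appendix, yield two upper bounds.

*Proposition 2:* For every pulse, $N_K(\phi)\le4K$. If the delays are restricted to a given compact interval, then $2K$ samples suffice.

### B. Bandpass Pulses

We call $\phi$ *bandpass* if $\widehat\phi$ vanishes outside $a\le|\omega|\le b$ for some $0<a<b<\infty$. Let $\mathcal B_{a,b}$ be the space of real functions whose Fourier transforms are integrable and vanish outside this set. By (2), every $f_n$ then belongs to $\mathcal B_{a,b}$. These functions are bounded on $\mathbb R$ and extend to entire functions of exponential type.

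We use two known facts.

- **(Z1)** A nonzero entire function of exponential type has $O(T)$ zeros in $[0,T]$, by Jensen's formula [13].
- **(Z2)** If $f\in\mathcal B_{a,b}$ is nonzero and has $s(T)$ sign changes in $(0,T]$, then $\liminf_{T\to\infty}s(T)/T\ge a/\pi$ [11], [12].

### C. Geometrical Viewpoint

Regularity depends only on the direction of $F(t)$. By (Z2), the curve keeps crossing every hyperplane through the origin. Since the space of directions is compact, it accumulates along nearly parallel arcs.

Take one point on each of two such arcs. Their combinations can approximate almost any vector in a space of dimension *three*, spanned by the position, the tangent, and the direction from one arc to the other. We project this space out and repeat. Each round spends two points on three dimensions, so the vectors $F(t)$ become dependent sooner than a dimension count predicts.

The difficulty is that a later pair may have very large components in the directions already projected out. The earlier pairs must cancel these components, and they can do so only away from certain exceptional hyperplanes. The next section sets up the necessary bookkeeping.

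## III. A Condition for Noninvertibility

In Sections III and IV, unless stated otherwise, the coordinates of $F$ are linearly independent members of $\mathcal B_{a,b}$. By analyticity, the values of $F$ on any interval then span $\mathbb R^N$.

### A. Definitions

Let $\Sigma_m$ be the set of linear combinations of at most $m$ vectors $F(t)$ with $t>0$. Thus $\Sigma_0=\{0\}$.

*Definition 2 (Reachable subspace):* A subspace $U\subset\mathbb R^N$ is *$m$-reachable* if there is a finite, possibly empty, set $\Lambda$ of nonzero linear functionals on $U$ with the following property. For every compact $Y\subset U$ that avoids the kernels of all $\lambda\in\Lambda$, and every $\varepsilon>0$, there is a continuous map $\xi:Y\to\Sigma_m$ with

$$\|\xi(y)-y\|\le\varepsilon\qquad(y\in Y).$$

*Definition 3 (Recurrence dimension):* $\nu(F)$ is the least dimension of a linear subspace that contains $F(t)$ for infinitely many $t$.

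By (Z2), $\nu(F)\le N-1$. If $F$ is $k$-regular, then $\nu(F)\ge k$.

### B. Key Observation

Reachability is a statement about approximation, but it forces an exact linear dependence.

*Proposition 3:* If $F$ is $k$-regular and $U$ is $m$-reachable, then

$$N\ge k+\dim U-m.$$

*Proof:* Suppose that $t>0$ and $F(t)\notin U$. Then $U\oplus\mathbb RF(t)$ is $(m+1)$-reachable: extend each functional by $\lambda(F(t))=0$, and approximate $u+cF(t)$ by $\xi(u)+cF(t)$. Repeating this, we find that $\mathbb R^N$ is $m'$-reachable, where $m'=m+N-\dim U$.

For each of the associated functionals, $\lambda\circ F$ is a nonzero analytic function. Choose $t_0<0$ at which none of these functions vanishes. Let $Y$ be a closed ball about $F(t_0)$ that avoids all the kernels, and take $\xi$ with $\varepsilon$ equal to its radius. The continuous map

$$y\mapsto F(t_0)+y-\xi(y)$$

sends $Y$ into itself. By Brouwer's theorem it has a fixed point, at which $F(t_0)=\xi(y)\in\Sigma_{m'}$.

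The points used in $\Sigma_{m'}$ are positive and hence differ from $t_0$. We have therefore found a dependence among at most $m'+1$ distinct points, and $k\le m'$. ∎

## IV. Arbitrary Bandpass Pulses

### A. Existence of Converging Arcs

We first extract the nearly parallel arcs of Section II-C. At the same time we control finitely many additional functionals along them.

*Proposition 4:* Let $\dim U+1<\nu(F)$, let $Q$ be the orthogonal projection onto $U^\perp$, and let $\Lambda$ be a finite set of linear functionals on $\mathbb R^N$. There are an open interval $J\ni0$ and smooth maps $\gamma_i:J\to\mathbb R^N$, $i\ge1$, with the following properties.

1) $\gamma_i(s)$ is a nonzero multiple of $F(\tau_i(s))$, where $\tau_i(s)>0$ and the numbers $\tau_i(0)$ are distinct.
2) In a fixed basis of $U^\perp$, the first two coordinates of $Q\gamma_i(s)$ are $1$ and $s_0+s$, for a constant $s_0$.
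3) There are vectors $p,q$ such that $Q\gamma_i(0)\to p$, and $Q\gamma_i'(s_i)\to q$ whenever $s_i\to0$.
4) For each $\lambda\in\Lambda$, either $|\lambda(\gamma_i(0))|\to\infty$, or there are numbers $p_\lambda,q_\lambda$ such that $\lambda(\gamma_i(0))\to p_\lambda$, and $\lambda(\gamma_i'(s_i))\to q_\lambda$ whenever $s_i\to0$.

*Proof:* Let $g_1,\dots,g_M$ be the coordinates of $G=QF$ in an orthonormal basis of $U^\perp$. They are linearly independent members of $\mathcal B_{a,b}$, and $M\ge3$ because $\nu(F)\le N-1$. Since $\dim U<\nu(F)$, there is $T_0>0$ such that $G(t)\ne0$ for $t\ge T_0$.

*Step 1: Cutting the line.* Write $[g,h]=gh'-g'h$, and let $\mathcal L$ consist of the $g_n$ and the functions $\lambda\circ F$. Consider

$$g_n^2-g_l^2,\qquad [g_n,h],\qquad \big[[g_n,g_l],[g_n,h]\big]\qquad(n\ne l,\ h\in\mathcal L). \tag{3}$$

These are finitely many entire functions of exponential type. By linear independence, neither $g_n^2-g_l^2$ nor $[g_n,g_l]$ vanishes identically. Cut $(T_0,\infty)$ at the integers, and at the zeros of those functions in (3) that do not vanish identically. By (Z1), only $O(T)$ of the resulting open pieces meet $[T_0,T]$.

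On each piece, one coordinate $g_n$ has strictly the largest modulus. For $l\ne n$, the ratio $s=g_l/g_n$ takes values in $[-1,1]$ and has nonvanishing derivative. For $h\in\mathcal L$,

$$\frac{d}{ds}\Big(\frac h{g_n}\Big)=\frac{[g_n,h]}{[g_n,g_l]}.$$

By the choice of cuts, the right side does not change sign and is monotone. Hence $h/g_n$, as a function of $s$, is monotone and either convex or concave.

*Step 2: Infinitely many pieces are long.* Let $\ell(T)$ be the length of the spherical curve $G/\|G\|$ over $[T_0,T]$. Crofton's formula [14] states that $\ell(T)$ is $\pi$ times the mean, over unit vectors $e$, of the number of zeros of $\langle e,G\rangle$ in this interval. Fatou's lemma and (Z2) give

$$\liminf_{T\to\infty}\ell(T)/T\ge a>0. \tag{4}$$

On a piece with dominant coordinate $g_n$, the spherical curve is, up to sign, the radial projection of $G/g_n$. Since $\|G/g_n\|\ge1$, its length is at most the sum of the oscillations of the monotone functions $g_l/g_n$. If these oscillations tended to zero along the sequence of pieces, we would have $\ell(T)=o(T)$, contrary to (4).

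Thus, after renumbering the coordinates and passing to a subsequence, there are infinitely many pieces on which $g_1$ is dominant and $g_2/g_1$ covers one fixed open interval $J_0$. Let $\tau_i$ be the inverse of $g_2/g_1$ on the $i$th such piece, and put

$$\gamma_i(s)=\frac{F(\tau_i(s))}{g_1(\tau_i(s))},\qquad s\in J_0.$$

*Step 3: Passing to the limit.* For $h\in\mathcal L$, let $h_i=(h/g_1)\circ\tau_i$. Pass to a subsequence along which, for each $h$, the direction of monotonicity and the choice between convex and concave are fixed. By Helly's selection theorem, we may also assume that $h_i$ converges pointwise to a monotone function $h_\infty:J_0\to[-\infty,\infty]$.

The set where $h_\infty$ is finite is an interval, possibly empty or a single point. On its interior, $h_\infty$ is convex or concave, and hence differentiable outside a countable set. We can therefore choose $s_0\in J_0$ such that every $h_\infty$ is either infinite at $s_0$, or finite near $s_0$ and differentiable at $s_0$.

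In the second case, $h_i'(s_i)\to h_\infty'(s_0)$ whenever $s_i\to s_0$. Indeed, for small $\rho>0$ and large $i$, the number $h_i'(s_i)$ lies between the slopes of the chords of $h_i$ over $[s_0-2\rho,s_0-\rho]$ and $[s_0+\rho,s_0+2\rho]$. Let $i\to\infty$ and then $\rho\to0$.

All coordinates of $G$ fall under the second case, since $|g_l/g_1|\le1$. Translating the parameter so that $s_0$ becomes $0$ completes the proof. ∎

### B. Three Dimensions from Two Points

*Proposition 5:* If $U$ is $m$-reachable and $\dim U+1<\nu(F)$, then there is an $(m+2)$-reachable subspace of dimension $\dim U+3$.

*Proof:* Extend the functionals $\lambda\in\Lambda$ of Definition 2 by zero on $U^\perp$, and apply Proposition 4.

*Step 1: The new subspace.* The subspace $U+\mathbb Rp$ has dimension less than $\nu(F)$, so it contains only finitely many of the points $F(\tau_i(0))$, counted by their index $i$. Thus

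$$\delta_i=\|Q\gamma_i(0)-p\|$$

is positive for large $i$, and it tends to zero. Passing to a subsequence, assume that $(Q\gamma_i(0)-p)/\delta_i$ converges to a unit vector $v$. The first two coordinates of $p$, $q$ and $v$ are $(1,s_0)$, $(0,1)$ and $(0,0)$, respectively. These vectors are therefore independent. Set

$$U'=U\oplus\operatorname{span}\{p,q,v\},$$

and write its elements as $y=u+\alpha p+\beta q+\eta v$ with $u\in U$.

*Step 2: The new functionals.* Divide $\Lambda$ into three classes. The class $\Lambda_1$ consists of those $\lambda$ for which $|\lambda(\gamma_i(0))|\to\infty$. For the others, put

$$e_{\lambda,i}=\frac{\lambda(\gamma_i(0))-p_\lambda}{\delta_i}.$$

After passing to a further subsequence, either $|e_{\lambda,i}|\to\infty$, in which case $\lambda\in\Lambda_2$, or $e_{\lambda,i}\to e_\lambda\in\mathbb R$, in which case $\lambda\in\Lambda_3$.

Let $\Lambda'$ consist of the functional $y\mapsto\eta$ and the functionals

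$$\lambda'(y)=\lambda(u)-\alpha p_\lambda-\beta q_\lambda-\eta e_\lambda,\qquad\lambda\in\Lambda_3.$$

Each $\lambda'$ is nonzero, because it restricts to $\lambda$ on $U$.

*Step 3: Approximation modulo $U$.* Let $Y\subset U'$ be compact and avoid the kernels of $\Lambda'$, and let $\varepsilon>0$. On $Y$, the number $|\eta|$ is bounded below and $\beta/\eta$ is bounded. For large $i$ and any $l$, the formula

$$\xi_{i,l}(y)=\frac{\eta}{\delta_i}\,\gamma_i\Big(\frac{\delta_i\beta}{\eta}\Big)+\Big(\alpha-\frac{\eta}{\delta_i}\Big)\gamma_l(0)$$

therefore defines a continuous map $Y\to\Sigma_2$. We can rewrite it as

$$\xi_{i,l}(y)=\alpha\gamma_l(0)+\beta\int_0^1\gamma_i'\Big(\frac{\theta\delta_i\beta}{\eta}\Big)d\theta+\eta\,\frac{\gamma_i(0)-\gamma_l(0)}{\delta_i}. \tag{5}$$

It follows that, uniformly on $Y$,

$$\lim_{i\to\infty}\lim_{l\to\infty}Q\xi_{i,l}(y)=\alpha p+\beta q+\eta v=Qy. \tag{6}$$

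*Step 4: Correction inside $U$.* Put $r_{i,l}(y)=(I-Q)(y-\xi_{i,l}(y))\in U$, so that

$$\lambda(r_{i,l}(y))=\lambda(u)-\lambda(\xi_{i,l}(y)).$$

We claim that this has no zero on $Y$, for any $\lambda\in\Lambda$, if $i$ is large and $l$ is large depending on $i$.

First let $\lambda\in\Lambda_1$. For large $i$ we have $|\alpha-\eta/\delta_i|\ge1$ on $Y$. With such an $i$ fixed, the definition of $\xi_{i,l}$ shows that $|\lambda(r_{i,l}(y))|\to\infty$ uniformly as $l\to\infty$.

For the remaining functionals, (5) gives

$$\lim_{l\to\infty}\lambda(r_{i,l}(y))=\lambda(u)-\alpha p_\lambda-\beta q_\lambda-\eta e_{\lambda,i}+o(1)\qquad(i\to\infty),$$

where both the limit and the error term are uniform on $Y$. If $\lambda\in\Lambda_2$, the modulus of the right side tends uniformly to infinity. If $\lambda\in\Lambda_3$, the right side tends uniformly to $\lambda'(y)$, which is bounded away from zero on $Y$. This proves the claim.

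Now fix $i$ and then $l$ so that the claim holds and, by (6), $\|Q(\xi_{i,l}(y)-y)\|\le\varepsilon/2$ on $Y$. The compact set $r_{i,l}(Y)\subset U$ avoids the kernels of $\Lambda$. Since $U$ is $m$-reachable, there is a continuous $\zeta:r_{i,l}(Y)\to\Sigma_m$ within $\varepsilon/2$ of the identity. Then

$$y\mapsto\xi_{i,l}(y)+\zeta(r_{i,l}(y))$$

is a continuous map $Y\to\Sigma_{m+2}$ within $\varepsilon$ of the identity. ∎

### C. Minimum Sampling Requirement

*Proposition 6 (Bandpass lower bound):* If $F:\mathbb R\to\mathbb R^N$ is $k$-regular and has coordinates in $\mathcal B_{a,b}$, not necessarily independent, then $N\ge k+\lfloor(k+1)/3\rfloor$. Consequently, every real bandpass pulse satisfies

$$N_K(\phi)\ \ge\ \Big\lfloor\frac{8K+1}{3}\Big\rfloor\qquad\text{for all }K\ge1.$$

*Proof:* Deleting a coordinate that is a combination of the others preserves regularity, so we may assume that the coordinates are independent.

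The subspace $\{0\}$ is $0$-reachable. Proposition 5 applies to a subspace of dimension $3j$ as long as $3j\le\nu(F)-2$, and can thus be used $n=\lfloor(\nu(F)+1)/3\rfloor$ times. The result is a $2n$-reachable subspace of dimension $3n$. Proposition 3 gives

$$N\ge k+\Big\lfloor\frac{\nu(F)+1}{3}\Big\rfloor. \tag{7}$$

Now use $\nu(F)\ge k$, and apply Proposition 1 with $k=2K$. ∎

For many sampling operators, (7) says more. Suppose that the $f_n$ are independent, and that no two independent functions in their span have infinitely many common real zeros. Then $\nu(F)=N-1$, and invertibility requires $N\ge3K-1$.

## V. Narrowband Pulses

### A. Exact Sampling Requirement

For a narrowband pulse, moving an echo through half a carrier period changes its phase a great deal and its envelope very little. One echo then acts almost like two independent vectors. This approximation alone proves nothing, since a sampling operator may be invertible by an arbitrarily small margin. We obtain an exact dependence by finding delays near which the relevant determinants do not vanish.

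*Proposition 7 (Narrowband pulses):* Let $\phi$ be a real nonzero pulse whose spectrum lies in $a\le|\omega|\le b$, where

$$\frac{b-a}{b+a}<\frac1{4K(4K-1)}. \tag{8}$$

Then $N_K(\phi)=4K$.

*Proof:* Put $k=2K$ and $\epsilon=(b-a)/(b+a)$. By Propositions 1 and 2, it suffices to show that $F$ is not $k$-regular when $N\le2k-1$. Rescale time so that $(a+b)/2=1$. Then

$$F(t)=P(t)\cos t+R(t)\sin t,$$

where the coordinates of $P$ and $R$ are real, bounded on $\mathbb R$, and entire of exponential type at most $\epsilon$.

*Step 1: A relation among the envelopes.* Let $\mathbf t=(t_1,\dots,t_k)$. The $2k$ vectors $P(t_j),R(t_j)$ are dependent over the field of meromorphic functions of $\mathbf t$. Take a minimal dependent subfamily, say of size $r+1\le2k$, and choose $r$ coordinates on which it has rank $r$. Cramer's rule gives an identity

$$\sum_{j=1}^k\big(x_j(\mathbf t)P(t_j)+y_j(\mathbf t)R(t_j)\big)=0. \tag{9}$$

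Each coefficient is either zero or, up to sign, an $r\times r$ minor, where an empty minor equals $1$. Not all coefficients vanish identically.

Define $z_j=x_j$ if $x_j\not\equiv0$, and $z_j=y_j$ if $x_j\equiv0$ but $y_j\not\equiv0$. In the remaining case put $z_j=1$.

*Step 2: A box without zeros.* By (8), we can choose $\delta>0$ such that

$$\sigma=k(2k-1)\epsilon+k(k-1)\delta<\tfrac12.$$

The function

$$\Pi(\mathbf t)=\prod_{j=1}^kz_j(\mathbf t)\prod_{j<l}\sin\delta(t_j-t_l)$$

is real, bounded on $\mathbb R^k$, and not identically zero. Let $S=\sup|\Pi|$, and choose $\mathbf t^0$ with $|\Pi(\mathbf t^0)|>S\sin(\pi\sigma)$.

For $\|\mathbf v\|_\infty\le1$, the function $h(s)=\Pi(\mathbf t^0+s\mathbf v)$ has exponential type at most $\sigma$. The Duffin–Schaeffer form of Bernstein's inequality [13, Section 11.4] states that such a function, being real and bounded by $S$ on $\mathbb R$, satisfies

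$$(h')^2+\sigma^2h^2\le\sigma^2S^2.$$

Hence $\arcsin(h/S)$ is $\sigma$-Lipschitz, and $h$ has no zero in $[-\pi,\pi]$.

Choose integers $n_j$ such that $I_j=[n_j\pi-\pi/2,\,n_j\pi+\pi/2]$ contains $t^0_j$. Then $\Pi$ has no zero on the box $B=I_1\times\dots\times I_k$. Throughout $B$, all the $z_j$ are nonzero and the $t_j$ are distinct.

*Step 3: Matching the phases.* Define a continuous map $\Theta:B\to B$ by

$$\Theta_j(\mathbf t)=\begin{cases}n_j\pi+\arctan\big(y_j(\mathbf t)/x_j(\mathbf t)\big),&x_j\not\equiv0,\\ n_j\pi+\pi/2,&x_j\equiv0.\end{cases}$$

By Brouwer's theorem it has a fixed point $\mathbf t$. There we have $(x_j,y_j)=c_j(\cos t_j,\sin t_j)$ for some real $c_j$. Since at least one $z_j$ is a coefficient in (9), the $c_j$ are not all zero. Equation (9) becomes $\sum_jc_jF(t_j)=0$, so $F$ is not $k$-regular. ∎

Thus, under (8), the quadrature scheme of Example 2 uses the least possible number of samples whenever it applies.

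### B. Case Study: A Single Echo

For $K=1$, Proposition 6 requires three samples. This bound is attained, which also shows that Proposition 7 needs a restriction on the bandwidth.

*Proposition 8:* If $\phi$ is a real bandpass pulse and $|\widehat\phi|$ is bounded below near $\omega_0$, $2\omega_0$ and $3\omega_0$ for some $\omega_0>0$, then $N_1(\phi)=3$.

*Proof:* Rescale so that $\omega_0=1$, and put

$$C(t)=(\cos t,\sin t,\cos3t),\qquad D(t)=(-\cos2t,\sin2t,0).$$

A direct computation gives $\det(C,C',D)=2-\cos6t>0$. Let $\Phi(t,s)$ be the line spanned by $C(t)+sD(t)$. Since $\Phi(t+\pi,-s)=\Phi(t,s)$, this defines a map from a Möbius band to the projective plane.

The map is injective on the core circle $s=0$. By the determinant computation, it is a local diffeomorphism at each point of that circle. Compactness then shows that it is injective on $|s|\le s_*$ for some $s_*>0$.

Take $w$ as in Section I, with $\int w=s_*$, and let $s(t)=\int_{-\infty}^tw$. Define

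$$F(t)=w(t)\big(C(t)+s(t)D(t)\big).$$

This vector never vanishes. If $F(t)$ and $F(t')$ are parallel, then $t'=t+n\pi$ and $s(t')=(-1)^ns(t)$ for some integer $n$. Since $s$ is positive and strictly increasing, $t'=t$. Hence $F$ is $2$-regular.

The product $ws$ is a Schwartz function with spectrum in $[-2\delta,2\delta]$. The spectrum of $F$ therefore lies within $2\delta$ of $\{\pm1,\pm2,\pm3\}$. For small $\delta$, division by $\overline{\widehat\phi}$ in (2) yields three real sampling vectors in $L^2(\mathbb R)$. ∎

For example, let $\widehat\phi$ be the indicator function of $a\le|\omega|\le b$. One echo then requires exactly two samples if $a=0$, three if $0<a<b/3$, and four if $11b/13<a<b$.

## VI. Conclusions

For real echoes with unrestricted delays, the number of linear samples depends on the spectrum of the pulse, although the dimensions of the subspaces and of their pairwise sums do not. The bound $2K$ is attained when the spectrum is bounded below near zero. Every bandpass pulse needs at least $\lfloor(8K+1)/3\rfloor$ samples, and pulses satisfying (8) need exactly $4K$.

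We have not determined $N_K(\phi)$ for a fixed bandpass pulse and large $K$, where our bounds leave the range from about $8K/3$ to $4K$. It is also open whether the conditional bound $3K-1$ of Section IV-C holds for all sampling operators. Finally, our argument does not cover pulses whose spectrum has only an isolated zero at the origin.

## Appendix

We prove Proposition 2. Put $k=2K$. Choose $\Omega$ such that $\widehat\phi$ is not almost everywhere zero on $[-\Omega,\Omega]$, and let $\mathcal H_0$ be the space of real $L^2$ functions with spectrum in this interval. For $\psi\in\mathcal H_0$, the function $f_\psi(t)=\langle\phi(\cdot-t),\psi\rangle$ is smooth.

No nonzero compactly supported distribution annihilates every $f_\psi$. Indeed, by (2), its Fourier transform would be an entire function vanishing on a set of positive measure.

*Unrestricted delays.* We combine the Baire argument of [2, Proposition 6] with the usual dimension count for generic embeddings [15]. The pairs $\mu=(\mathbf c,\mathbf t)$ with $\|\mathbf c\|=1$ and $t_1<\dots<t_k$ form a manifold of dimension $2k-1$. Put $\ell_\mu(\psi)=\sum_jc_jf_\psi(t_j)$. Cover the manifold by countably many compact sets $Y$, for each of which some $\chi\in\mathcal H_0$ satisfies $\ell_\mu(\chi)\ne0$ throughout $Y$.

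Call $\Psi\in\mathcal H_0^{2k}$ *good for $Y$* if the vector $\ell_\mu(\Psi)\in\mathbb R^{2k}$ is nonzero for all $\mu\in Y$. This is an open condition. It is also dense: for $v\in\mathbb R^{2k}$, the system $\Psi-v\chi$ is good unless $v$ lies in the image of the smooth map $\mu\mapsto\ell_\mu(\Psi)/\ell_\mu(\chi)$, and this image has measure zero. By Baire's theorem, some $\Psi$ is good for every $Y$. Its curve is $k$-regular, so $N_K(\phi)\le2k=4K$.

*Delays in a compact interval $I$.* By the Hahn–Banach theorem and the observation above, the restrictions of the $f_\psi$ are dense in $C^{k-1}(I)$. Choose $F$ close to $(1,t,\dots,t^{k-1})$ in that norm. The quotient

$$\det\big(F(t_1),\dots,F(t_k)\big)\Big/\prod_{j<l}(t_l-t_j)$$

is the determinant of the divided differences $F[t_1],F[t_1,t_2],\dots,F[t_1,\dots,t_k]$. It equals $1$ for the monomials, and it is uniformly close to $1$ for $F$. Thus $F$ is $k$-regular on $I$. ∎
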